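# Regularity of convex-concave auxiliary problems for monotone equilibria

Claude

*Autonomous unpublished manuscript*

Error bounds for equilibrium problems are usually obtained either from the monotonicity of the bifunction or from its concavity in the first variable. This paper asks whether a monotone problem can be made convex-concave, with no loss in the moduli, by an auxiliary bifunction that is as smooth as the given one. Suppose that the feasible set in $\mathbb R^n$ is compact and convex, and that the bifunction is monotone and convex in the second variable on a neighbourhood of it. Then the answer is positive in the classes $C^1$ and $C^{1,\beta}$, $0<\beta\le1$. It is negative in the class $C^2$: the planar operator $(x_1^5x_2^2,\,(1+x_1^3)x_2)$ is monotone near the origin, but no twice differentiable convex-concave bifunction represents it there. Moreover, a continuous monotone operator on a compact set is shown to have a $C^1$ convex-concave representation if and only if it is affine on each set where the monotonicity inequality from a fixed point is an equality.

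**Keywords:** Equilibrium problem; auxiliary problem; monotone operator; saddle function; Fitzpatrick function.

**AMS Subject Classification:** 90C33; 47H05; 26B25.

## 1. Introduction

An equilibrium problem can be described by many bifunctions, and auxiliary problem principles use this freedom to select a convenient one. Consider

$$\text{find } x^*\in C \ \text{ s.t. }\ f(x^*,y)\ge0,\qquad\forall\,y\in C,\tag{EP}$$

where $C\subseteq\mathbb R^n$ is nonempty, closed and convex and $f(x,x)=0$. If $f(x,\cdot)$ is convex and differentiable, then (EP) is equivalent to the variational inequality with operator

$$F(x)=\nabla_yf(x,x).$$

Hence, any other bifunction that is convex in $y$ and has the same operator provides an auxiliary problem (see [1]).

Bigi and Passacantando [2] study the bifunctions $f_\alpha(x,y)=f(x,y)+\alpha\|y-x\|^2/2$. Assuming that $f(x,\cdot)$ is $\tau$-convex, they obtain uniqueness results and error bounds along two parallel lines. In the first, $f$ is $\mu$-monotone with $\tau+\mu>0$. In the second, $f(\cdot,y)$ is $\gamma$-concave with $\tau+\gamma>0$. The second line gives more, namely gap functions that are both convex and smooth, provided that $f$ is smooth. This raises a question: *can every monotone problem be moved to the second line by a change of bifunction that preserves both the moduli and the smoothness?*

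If smoothness is disregarded, the answer is given by Krauss [3], who represented every maximal monotone operator through the subgradients of a skew-symmetric saddle function. The later theory of representative functions [4–7] provides many such representations, but it does not guarantee their differentiability. Indeed, relating single-valuedness to differentiability was an original aim of Fitzpatrick, and the survey [8, Section 4.3] reports little progress on it. Smooth representations can be written down for gradients, for operators of saddle point problems and for linear operators (see [9] for the last case). A related line of work concerns extension problems: Azagra and Mudarra [10] characterize the jets of $C^1$ convex functions on compact sets, and [11] solves finite interpolation problems for some classes of convex-concave functions.

The goal of this paper is to determine how much smoothness can be kept. The two main results are an exact criterion for the existence of a $C^1$ representation on a compact set and a polynomial monotone operator in the plane with no twice differentiable representation. A loss of second derivatives is familiar for particular constructions of convex analysis, such as projections of convex bodies [12]. Here, instead, it affects every possible representation. To the best of our knowledge, both results are new.

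Section 2 reduces the question to zero moduli. Section 3 contains the $C^1$ criterion. Section 4 shows that Hölder continuity of the gradient can be kept on compact convex sets, when the assumptions hold on a neighbourhood, and that the exponent cannot be improved in general. Section 5 gives the counterexample and shows that, for polynomial operators, the obstruction disappears if an arbitrarily small part of the modulus is given up.

## 2. Saddle bifunctions and monotonicity

Throughout the paper $\Omega\subseteq\mathbb R^n$ is open and convex, and bifunctions vanish on the diagonal. A map is of class $C^{1,\beta}$ if its derivative is locally $\beta$-Hölder continuous. A function $h$ is $\tau$-convex if $h-\tau\|\cdot\|^2/2$ is convex, and it is $\gamma$-concave if $-h$ is $\gamma$-convex.

**Definition 1** Given a convex set $E$, a bifunction $g$ is called

- *$\mu$-monotone* on $E$ if $g(x,y)+g(y,x)\le-\mu\|y-x\|^2$ for any $x,y\in E$;
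- a *$(\tau,\gamma)$-saddle bifunction* on $E$ if $g(x,\cdot)$ is $\tau$-convex and $g(\cdot,y)$ is $\gamma$-concave on $E$ for any $x,y\in E$;
- *skew* if $g(x,y)=-g(y,x)$.

Moduli equal to zero are omitted.

**Definition 2** A bifunction $g$ *represents* an operator $F$ on a set $K$ if $\nabla_yg(x,x)=F(x)$ for any $x\in K$. The operator is *$\sigma$-monotone* on $K$ if

$$\delta(x,y):=\langle F(y)-F(x),y-x\rangle\ge\sigma\|y-x\|^2,\qquad\forall\,x,y\in K.$$

**PROPOSITION 2.1** *(Reduction to zero moduli). Suppose that $g$ is differentiable on $\Omega\times\Omega$ and represents $F$ on a convex set $E\subseteq\Omega$. The following statements hold on $E$.*

*a) If $g$ is convex in $y$ and either monotone or concave in $x$, then*

$$\langle F(x),y-x\rangle\le g(x,y)\le\langle F(y),y-x\rangle.\tag{1}$$

*In particular, $F$ is monotone.*

*b) $g$ is a $(\tau,\gamma)$-saddle bifunction if and only if*

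$$\hat g(x,y)=g(x,y)-\frac{\tau-\gamma}4\|y-x\|^2-\frac{\tau+\gamma}4(\|y\|^2-\|x\|^2)$$

*is a saddle bifunction. Moreover, $\hat g$ represents $F-\frac{\tau+\gamma}2I$.*

*c) $g$ is $\tau$-convex in $y$ and $\mu$-monotone if and only if*

$$\tilde g(x,y)=g(x,y)+\frac\mu2\|y-x\|^2-\frac{\tau+\mu}2(\|y\|^2-\|x\|^2)$$

*is convex in $y$ and monotone. Moreover, $\tilde g$ represents $F-(\tau+\mu)I$.*

*Proof.* a) The first inequality is the gradient inequality for $g(x,\cdot)$. If $g$ is monotone, the second follows from the first and $g(x,y)\le-g(y,x)$. If $g$ is concave in $x$, it is the gradient inequality for $g(\cdot,y)$, since differentiating $g(y,y)=0$ gives $\nabla_xg(y,y)=-F(y)$.

b), c) Both follow by expanding the quadratic terms. □

Thus, the two lines of [2] make $F$ monotone with moduli $\tau+\mu$ and $(\tau+\gamma)/2$, respectively. Passing from the moduli $(\tau,\mu)$ to a $(\tau',\gamma')$-saddle bifunction involves no loss when

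$$\tau'+\gamma'=2(\tau+\mu).\tag{2}$$

The opposite passage is immediate in any smoothness class. If $g$ is a differentiable $(\tau,\gamma)$-saddle bifunction, then its *skew part* $[g(x,y)-g(y,x)]/2$ is monotone, is $(\tau+\gamma)/2$-convex in $y$ and represents the same operator.

Two facts from [13, Theorems 35.1 and 35.5] will be used. Finite concave-convex functions on a product of open convex sets are continuous. Any pointwise bounded sequence of such functions has a subsequence that converges locally uniformly to a concave-convex function.

## 3. Differentiable auxiliary problems

Given a monotone operator $F$ on $K$ and $x\in K$, consider the set

$$Z(x)=\{y\in K:\ \delta(x,y)=0\}.$$

The two bounds in (1) coincide when $y\in Z(x)$. These sets turn out to contain the only obstruction to differentiability.

**THEOREM 3.1** *(Differentiable representations). Suppose that $K\subset\mathbb R^n$ is nonempty and compact and $F:K\to\mathbb R^n$ is continuous and monotone. The following statements are equivalent:*

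*a) $F$ is represented on $K$ by a skew saddle bifunction of class $C^1$ on $\mathbb R^n\times\mathbb R^n$;*

*b) $F$ is represented on $K$ by a differentiable saddle bifunction on some open convex set $\Omega\supseteq K$;*

*c) $F$ is represented on $K$ by a differentiable bifunction that is monotone and convex in $y$ on some open convex set $\Omega\supseteq K$;*

*d) for any $x\in K$, $F$ coincides on $Z(x)$ with an affine map.*

The proof of d) ⇒ a) starts from the Fitzpatrick function [4] and its largest counterpart [5]. Its second step is the symmetrization by proximal averaging of Bauschke and Wang [6]. The idea of combining strict convexity and smoothness by averaging goes back to Asplund [14].

*Proof.* Clearly a) implies b), and b) implies c) by taking the skew part.

c) ⇒ d). Let $g$ be the given bifunction and extend $F$ to $\Omega$ by $F(x)=\nabla_yg(x,x)$. Fix $x\in K$ and a convex combination $y=\sum_i\lambda_iy^i$ of points of $Z(x)$. Convexity and (1) give

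$$g(x',y)\le\sum_i\lambda_i\langle F(y^i),y^i-x'\rangle,\qquad\forall\,x'\in\Omega.$$

At $x'=x$ the right-hand side equals $\langle F(x),y-x\rangle$, so equality holds by (1). Therefore,

$$\sum_i\lambda_iF(y^i)=-\nabla_xg(x,y),$$

and the left-hand side depends on $y$ only. Any nontrivial affine dependence among points of $Z(x)$ can be rescaled to an equality between two convex combinations. Hence, $F$ preserves all such dependences, which is d).

d) ⇒ a). The construction has three steps.

*Step 1: a convex function that is strictly convex in its second variable.* Let $D$ be the convex hull of the graph of $F$, which is compact. Set

$$A_1(u,v)=\max_{x\in K}\{\langle v,x\rangle+\langle F(x),u-x\rangle\},$$

$$A_2(u,v)=\min\Big\{\sum_i\lambda_i\langle F(y^i),y^i\rangle:\ (u,v)=\sum_i\lambda_i(y^i,F(y^i))\Big\},$$

where $(u,v)\in D$ and the minimum is over convex combinations with $y^i\in K$. The convex hull of $\{(y,F(y),\langle F(y),y\rangle):y\in K\}$ is compact. Hence, the minimum is attained and $A_2$ is bounded, convex and lower semicontinuous on $D$. Any such combination and any $x\in K$ satisfy

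$$\sum_i\lambda_i\langle F(y^i),y^i\rangle-\langle v,x\rangle-\langle F(x),u-x\rangle=\sum_i\lambda_i\,\delta(x,y^i)\ge0.\tag{3}$$

Thus $A_1\le A_2$, and both equal $\langle u,v\rangle$ on the graph of $F$. With $R=\max_K\|F\|$, define

$$A(u,v)=\sum_{j=1}^\infty2^{-j}\max\Big\{A_1(u,v),\ A_2(u,v)+\frac{\|v\|^2-R^2}j\Big\}$$

on $D$ and $A=+\infty$ elsewhere. The series converges uniformly on $D$, so $A$ is proper, convex and lower semicontinuous. Moreover, $A_1\le A\le A_2$ on $D$.

We claim that $A$ is not affine on any segment of $D$ with endpoints $(u,v^0)\neq(u,v^1)$. Suppose that it is. Then each term of the series is affine on the segment. If $A_1<A_2$ at a relative interior point, then for large $j$ the second entry of the maximum is active on a subsegment, since both entries are continuous on the open segment. This is impossible because that entry is strictly convex in $v$. After shrinking the segment, we may therefore suppose that $A_1=A=A_2$ on it.

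Choose $x\in K$ that attains $A_1$ at the midpoint, and combinations that attain $A_2$ at the two endpoints. The left-hand sides of the two corresponding identities (3) add up to zero. Hence, all the points with positive weight lie in $Z(x)$. If $\ell$ is the affine map given by d), then $v^0=\ell(u)=v^1$. This contradiction proves the claim.

*Step 2: symmetrization.* Let $P=(P_1,P_2)=(I+\partial A)^{-1}$ be the proximal map of $A$. The proximal map of $(u,v)\mapsto A^*(v,u)$ is

$$P^\#(a,b)=(a-P_2(b,a),\ b-P_1(b,a)).$$

The average of two proximal maps is a proximal map [15]. Thus, $Q=(P+P^\#)/2$ equals $(I+\partial H)^{-1}$ for some proper, convex and lower semicontinuous function $H$. Setting

$$X(a,b)=\tfrac12[a+P_1(a,b)-P_2(b,a)],\qquad J(a,b)=(X(a,b),X(b,a)),$$

we have $Q(a,b)=(X(a,b),\,b-X(b,a))$.

We show that $J$ is a homeomorphism of $\mathbb R^{2n}$. Since $P$ takes values in $D$, the map $J-I/2$ is continuous and bounded. Hence, $J$ is proper, and it is onto by Brouwer's theorem. It remains to prove that it is injective.

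Suppose $J(a,b)=J(a',b')$, and let $[\,\cdot\,]$ denote increments between these two points. Then $[Q]=(0,[b])$, so $[2Q-I]=(-[a],[b])$ has the same norm as $([a],[b])$. This vector is the midpoint of $[2P-I]$ and $[2P^\#-I]$, and both $2P-I$ and $2P^\#-I$ are nonexpansive. By the strict convexity of Euclidean balls, the three increments coincide. Therefore,

$$[P]=(0,[b]),\qquad[I-P]=([a],0).$$

So $A$ has subgradients at $P(a,b)$ and $P(a',b')$ whose difference is orthogonal to the segment joining these points. This forces $A$ to be affine on the segment, and Step 1 gives $b=b'$. Since also $J(b,a)=J(b',a')$, the same argument gives $a=a'$.

*Step 3: the bifunction.* Define

$$g(x,y)=\sup_{p\in\mathbb R^n}\{\langle p,y\rangle-H(x,p)\}.$$

Given $(x,y)$, let $(a,b)=J^{-1}(x,y)$. Then $Q(a,b)=(x,b-y)$, that is, $(a-x,y)\in\partial H(x,b-y)$. The subgradient inequality shows that the supremum is finite and attained at $p=b-y$, and that any $x',y'$ satisfy

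$$g(x',y)\le g(x,y)+\langle x-a,x'-x\rangle,\qquad g(x,y')\ge g(x,y)+\langle b-y,y'-y\rangle.$$

Hence, $g$ is concave in $x$ and convex in $y$. These supergradients and subgradients depend continuously on $(x,y)$, so $g$ is of class $C^1$ with

$$\nabla g(x,y)=(x-a,\ b-y).$$

As $J^{-1}(y,x)=(b,a)$, the function $g(x,y)+g(y,x)$ has zero gradient. After subtracting a constant, $g$ is skew.

Finally, let $x\in K$ and $a=x+F(x)$. The inequality $A(u,v)\ge\langle v,x\rangle+\langle F(x),u-x\rangle$ is an equality at $(x,F(x))$. Thus $(F(x),x)\in\partial A(x,F(x))$, that is, $P(a,a)=(x,F(x))$. It follows that $J(a,a)=(x,x)$ and $\nabla_yg(x,x)=a-x=F(x)$. □

Notice that d) holds if $F$ is strictly monotone, since $Z(x)=\{x\}$. In this case a $C^1$ representation exists even if $F$ is merely continuous. On the other hand, Lipschitz continuity does not imply d), as shown by the next example, which is needed again in Section 4.

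**Example 1** Let $(r,\theta)$ be polar coordinates in $\mathbb R^2$, with frame $e_r,e_\theta$. Define continuous $2\pi$-periodic functions $p,q$ by $q(0)=0$ and

$$\begin{array}{lll}p=0,&q'=0&\text{on }(-\pi/4,0),\\ p=0,&q'=9/20&\text{on }(0,\pi/2),\\ p=\sin\frac45(\theta-\frac\pi2),\quad&q'=(p')^2-p^2\quad&\text{on }(\pi/2,7\pi/4).\end{array}$$

The definition is consistent, as the integrals of $q'$ over the last two intervals are $9\pi/40$ and $-9\pi/40$. The operator

$$F_0=r\,(p^2e_r+q\,e_\theta)$$

is positively homogeneous and Lipschitz. Outside three rays, it satisfies

$$\langle DF_0\,h,h\rangle=(p\,h_r+p'h_\theta)^2+(q'+p^2-(p')^2)\,h_\theta^2\ge0,$$

so it is monotone. It vanishes on the sector $\Sigma=\{-\pi/4\le\theta\le0\}$. The points $y^1=(2,0)$, $y^2=(0,2)$ and their midpoint $y^0=(1,1)$ satisfy $\delta(0,y^i)=0$, while

$$w:=\tfrac12[F_0(y^1)+F_0(y^2)]-F_0(y^0)=-\tfrac{9\pi}{80}(1,1)\ne0.$$

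By homogeneity, d) fails on every compact neighbourhood of the origin.

## 4. Auxiliary problems with Hölder gradients

A different construction preserves the Hölder continuity of the gradient. It is an analogue for bifunctions of Ilmanen's insertion lemma (see [16]). Its second step compares an envelope with its translates, which is a standard device for convex envelopes and obstacle problems. Second differences are denoted by

$$\Delta_hu(z)=u(z+h)+u(z-h)-2u(z).$$

**THEOREM 4.1** *(Insertion of a saddle bifunction). Suppose that $C\subset\Omega$ is nonempty, compact and convex and $0<\beta\le1$. Let $f$ be of class $C^{1,\beta}$ on $\Omega\times\Omega$, monotone and convex in $y$ on $\Omega$. Then there exists a skew saddle bifunction $g$ of class $C^{1,\beta}$ on $\mathbb R^n\times\mathbb R^n$ such that*

$$f(x,y)\le g(x,y)\le-f(y,x),\qquad\nabla_yg(x,x)=\nabla_yf(x,x),\qquad\forall\,x,y\in C.$$

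*Proof.* The inequalities imply the equality of the gradients at interior points of $C$. Since $C$ can be replaced by a compact convex neighbourhood, it is enough to prove the inequalities.

*Step 1: extension.* Let $d$ be the distance from $C$ and $C_t=\{d\le t\}$. Choose $\varepsilon>0$ with $C_{2\varepsilon}\subset\Omega$, let $m$ be the maximum of $|f|$ on $C_{2\varepsilon}\times C_{2\varepsilon}$, and take $N>2m/\varepsilon^2$. Consider the convex function

$$\kappa(x,y)=Nd(x)^2+Nd(y)^2-m.$$

Set $k=\max\{f,\kappa\}$ on $C_{2\varepsilon}\times C_{2\varepsilon}$ and $k=\kappa$ elsewhere. Then $k=f$ on $C\times C$ and $k=\kappa$ outside $C_\varepsilon\times C_\varepsilon$. Thus, $k$ is continuous and locally convex in $y$, hence convex in $y$.

If $\|h\|\le\varepsilon/2$, the points $z,z\pm h$ lie either all in $C_{2\varepsilon}\times C_{2\varepsilon}$ or all outside $C_\varepsilon\times C_\varepsilon$. In the first case $\Delta_hk\ge\min\{\Delta_hf,0\}$, and in the second $\Delta_hk\ge0$. For larger $h$, the bounds $0\le k-\kappa\le2m$ give $\Delta_hk\ge-4m$. Since $\Delta_h(d^2)\le2\|h\|^2$, the function $u(x,y)=k(x,y)-2Nd(x)^2$ satisfies

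$$\Delta_hu(z)\ge-\omega(h),\qquad\forall\,z,h\in\mathbb R^{2n},\tag{4}$$

with $\omega(h)=M(\|h\|^{1+\beta}+\|h\|^2)$ and a suitable $M$.

Furthermore, $k(x,y)+k(y,x)\le2(\kappa(x,y)+m)$. This follows from monotonicity if both terms are values of $f$, and from $f\le m$ and $\kappa\ge-m$ otherwise. Equivalently,

$$u(x,y)\le v(x,y):=-u(y,x).$$

The function $v$ is concave in $x$ and satisfies $\Delta_hv\le\omega(h)$.

*Step 2: envelope.* Let $\mathcal A$ be the class of real functions on $\mathbb R^{2n}$ that are convex in $y$ and satisfy (4). It is closed under translations, averages, addition of constants and finite-valued suprema. Hence,

$$G=\sup\{\phi\in\mathcal A:\ \phi\le v\}$$

belongs to $\mathcal A$ and satisfies $u\le G\le v$.

Suppose that $\Delta_hv\le c$ everywhere for some $h$ and $c$. Then $[G(\cdot+h)+G(\cdot-h)-c]/2$ belongs to $\mathcal A$ and lies below $v$, and therefore below $G$. In other words, $\Delta_hG\le c$. Choosing $c=\omega(h)$ gives $|\Delta_hG|\le\omega(h)$. Choosing $h=(h',0)$ and $c=0$ shows that $G$ is midpoint concave in $x$. As it is locally bounded, it is concave in $x$.

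The function $g(x,y)=[G(x,y)-G(y,x)]/2$ is thus a skew saddle bifunction, and in particular it is continuous. It satisfies $|\Delta_hg|\le\omega(h)$ and $u\le g\le v$, which gives the required inequalities on $C\times C$.

*Step 3: regularity.* Any mollification $\bar g$ of $g$ satisfies $|\Delta_h\bar g|\le\omega(h)$. The telescoping identity

$$\bar g(z+h)-\bar g(z)-\langle\nabla\bar g(z),h\rangle=\sum_{j\ge1}2^{j-1}\Delta_{h/2^j}\,\bar g(z+h/2^j)$$

shows that the left-hand side is $O(\|h\|^{1+\beta})$ for $\|h\|\le1$, uniformly in $z$ and in the mollifier. Comparing the expansions from $z$ and $z'$ at the points $z+h$ with $\|h\|=\|z-z'\|\le1/2$ gives

$$\|\nabla\bar g(z)-\nabla\bar g(z')\|=O(\|z-z'\|^\beta)$$

with the same uniformity. By the Arzelà–Ascoli theorem, $g$ is of class $C^{1,\beta}$. □

Theorems 3.1 and 4.1 give the positive part of the answer.

**COROLLARY 4.2** *(Convex-concave auxiliary problem principle). Suppose that $C\subset\Omega$ is nonempty, compact and convex, $f$ is $\tau$-convex in $y$ and $\mu$-monotone on $\Omega$, and (2) holds. If $f$ is of class $C^1$, or of class $C^{1,\beta}$ with $0<\beta\le1$, then its operator is represented on $C$ by a $(\tau',\gamma')$-saddle bifunction on $\mathbb R^n$ of the same class. If $\tau,\tau'\ge0$, the two equilibrium problems on $C$ have the same solutions.*

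*Proof.* Apply Theorem 3.1 or Theorem 4.1 to the bifunction $\tilde f$ of Proposition 2.1 c), and then invert the transformation in Proposition 2.1 b) with moduli $(\tau',\gamma')$. If $\tau,\tau'\ge0$, both problems are equivalent to the same variational inequality. □

Taking $f(x,y)=\langle F(x),y-x\rangle$ shows that a monotone operator of class $C^{1,\beta}$ on $\Omega$ has a $C^{1,\beta}$ saddle representation on $C$. If $F=\nabla\phi$, the representation $\phi(y)-\phi(x)$ gains a full derivative. In general, the exponent cannot be raised at all.

**THEOREM 4.3** *(Sharpness of the exponent). For any $0<\beta<1$ there exists a monotone operator $F:\mathbb R^2\to\mathbb R^2$ of class $C^{1,\beta}$ that is not represented near the origin by any saddle bifunction of class $C^{1,\beta'}$ with $\beta<\beta'\le1$.*

*Proof.* We use the notation of Example 1. Let $F_\varepsilon$ be the standard mollification of $F_0$ with radius $\varepsilon$. It is monotone, $\|F_\varepsilon-F_0\|_\infty=O(\varepsilon)$, $DF_\varepsilon=O(1)$ and $D^2F_\varepsilon=O(1/\varepsilon)$. Hence, the $\beta$-Hölder seminorm of $DF_\varepsilon$ is $O(\varepsilon^{-\beta})$.

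Let $e$ be the unit bisector of $\Sigma$, $z^k=-2^{-k}e$ and $\ell_k=2^{-k}/12$. Choose inductively $0<\varepsilon_k\le2^{-k^2}/12$ so that the numbers $a_k=2^{-k}\varepsilon_k^\beta$ satisfy $a_{k+1}\le a_k\varepsilon_k$. Then

$$F(x)=\sum_{k\ge1}a_kF_{\varepsilon_k}(x-z^k)$$

is monotone and of class $C^{1,\beta}$.

Consider the four points $z^k$ and $y^{k,i}=z^k+\ell_ky^i$, $i=0,1,2$. If $j<k$, then $z^k-z^j=te$ with $t\ge2^{-j-1}$, so that $2\ell_k+\varepsilon_j\le t/3$. The ball with centre $te$ and radius $t/3$ lies in $\Sigma$, so the $j$-th term vanishes at the four points. Since $\sum_{j>k}a_j\le2a_k\varepsilon_k$, at these points

$$F=a_kF_0(\cdot-z^k)+O(a_k\varepsilon_k).$$

Consequently, $\delta(z^k,y^{k,i})=O(a_k\varepsilon_k\ell_k)$ and

$$w^k:=\tfrac12[F(y^{k,1})+F(y^{k,2})]-F(y^{k,0})=a_k\ell_kw+O(a_k\varepsilon_k).$$

Let $g$ be a differentiable saddle bifunction that represents $F$ near the origin. Put $x=z^k$ and $y=y^{k,0}$. For large $k$ and small $h$, convexity and (1) give

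$$\begin{aligned}g(x+h,y)&\le\tfrac12\textstyle\sum_{i=1}^2\langle F(y^{k,i}),y^{k,i}-x-h\rangle,\\ g(x-h,y)&\le\langle F(y),y-x+h\rangle,\\ -2g(x,y)&\le-2\langle F(x),y-x\rangle.\end{aligned}$$

Adding these inequalities, we get

$$\Delta_{(h,0)}g(x,y)\le\tfrac12\delta(x,y^{k,1})+\tfrac12\delta(x,y^{k,2})+\delta(x,y)-\langle w^k,h\rangle.$$

Take $h=R\varepsilon_kw$ with $R$ fixed and large enough. Since $\varepsilon_k/\ell_k\to0$, the right-hand side is at most $-a_k\varepsilon_k\ell_k$ for large $k$. Therefore, for some $c>0$,

$$|\Delta_{(h,0)}g(x,y)|\,/\,\|h\|^{1+\beta'}\ge c\,4^{-k}\varepsilon_k^{\beta-\beta'}\to+\infty,$$

and $g$ is not of class $C^{1,\beta'}$. □

### 4.1. Gap functions

The gap functions considered in [2] are

$$\varphi_\alpha(x)=\sup_{y\in C}\{-f_\alpha(x,y)\},\qquad\psi_\alpha(x)=\sup_{y\in C}f_\alpha(y,x).$$

For smooth monotone problems and suitable $\alpha$, the first is known to be smooth and the second to be convex. Theorem 4.1 places a gap function with both properties between them.

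**COROLLARY 4.4** *Suppose that $C\subset\Omega$ is nonempty, compact and convex. Let $f$ be of class $C^{1,\beta}$ with $0<\beta\le1$, $\tau$-convex in $y$ and $\mu$-monotone on $\Omega$, where $\tau\ge0$ and $\sigma=\tau+\mu>0$. Then (EP) has a $\sigma$-convex and continuously differentiable gap function $\Phi$ with $\psi_\mu\le\Phi\le\varphi_\mu$ on $C$.*

*Proof.* Apply Theorem 4.1 to $\tilde f$ and add $\sigma(\|y\|^2-\|x\|^2)/2$. The result is a skew $(\sigma,\sigma)$-saddle bifunction $g$ that has the same operator as $f$ on $C$ and satisfies $f_\mu(x,y)\le g(x,y)\le-f_\mu(y,x)$ there. Thus, $\Phi(x)=\max_{y\in C}\{-g(x,y)\}$ satisfies the stated bounds. Its other properties follow from [2, Theorem 3.5], applied to $g$ with $\alpha=0$. □

## 5. Polynomial problems

If $n=1$, every continuous operator is a gradient, so smooth monotone operators have smooth representations. Already for $n=2$, Corollary 4.2 does not extend to second derivatives.

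**THEOREM 5.1** *(Loss of second derivatives). The operator*

$$F(x_1,x_2)=\big(x_1^5x_2^2,\ (1+x_1^3)\,x_2\big)$$

*is monotone on the strip $|x_1|<1/2$. It is not represented by a twice differentiable saddle bifunction on any open convex neighbourhood of the origin.*

*Proof.* Setting $\eta=x_1^2x_2h_1$, we have

$$\langle DF(x)h,h\rangle=5\eta^2+(3+2x_1^3)\,\eta\,h_2+(1+x_1^3)\,h_2^2.$$

On the strip, $(3+2x_1^3)^2<11<20(1+x_1^3)$. Hence, this form is non-negative and $F$ is monotone.

Suppose that $g$ is a twice differentiable saddle bifunction that represents $F$ on an open convex set containing $[-r,r]^2$. Fix $s,t\in(-r,r)$. For small $u,v$, the inequalities (1) read

$$s^5u^2(t-s)+(1+s^3)u(v-u)\le g((s,u),(t,v))\le t^5v^2(t-s)+(1+t^3)v(v-u).$$

The middle term is therefore $O(u^2+v^2)$. Being twice differentiable, it equals a quadratic form in $(u,v)$ up to $o(u^2+v^2)$. Consequently, the limit

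$$G_\xi(s,t)=\lim_{\varepsilon\to0}\varepsilon^{-2}g\big((s,\varepsilon\xi),(t,\varepsilon(\xi+1))\big)-\xi$$

exists for any $\xi\in\mathbb R$ and is a polynomial of degree at most two in $\xi$. For each $\xi$ it is concave in $s$ and convex in $t$, and it satisfies

$$\xi^2s^5(t-s)+\xi s^3\le G_\xi(s,t)\le(\xi+1)^2t^5(t-s)+(\xi+1)t^3+1.$$

Next, we rescale. For $\lambda>0$, the function $G_{\xi/\lambda^3}(\lambda s,\lambda t)$ is defined for $|s|,|t|<r/\lambda$. It is again concave-convex and of degree at most two in $\xi$, and

$$\xi^2s^5(t-s)+\xi s^3\le G_{\xi/\lambda^3}(\lambda s,\lambda t)\le(\xi+\lambda^3)^2t^5(t-s)+(\xi+\lambda^3)t^3+1.$$

By the compactness property recalled in Section 2 and a diagonal argument, these functions converge on $\mathbb R^2$ for $\xi=-1,0,1$ along some sequence $\lambda\to0$. A polynomial of degree at most two is determined by three values, so they converge for every $\xi$. We obtain functions $U,B,V:\mathbb R^2\to\mathbb R$ such that $\xi^2U+\xi B+V$ is concave-convex for any $\xi\in\mathbb R$ and

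$$\xi^2s^5(t-s)+\xi s^3\le(\xi^2U+\xi B+V)(s,t)\le\xi^2t^5(t-s)+\xi t^3+1.\tag{5}$$

For $\xi=0$, (5) gives $0\le V\le1$. Bounded convex or concave functions on $\mathbb R$ are constant, so $V$ is constant. Thus, $\xi^2U+\xi B$ is concave-convex for any $\xi$. Dividing by $|\xi|$ and letting $\xi\to0$ from either side shows that both $B$ and $-B$ are concave-convex. Hence, $B$ is affine in each variable:

$$B(s,t)=c_0+c_1s+c_2t+c_3st.$$

On the other hand, (5) with $t=s$ shows that $\xi^2U(s,s)+\xi(B(s,s)-s^3)$ is bounded in $\xi$. Therefore, $B(s,s)=s^3$ for any $s$. This is a contradiction, since $B(s,s)$ has degree at most two. □

**COROLLARY 5.2** *Let $n\ge2$ and $\tau,\mu\in\mathbb R$. There exists a polynomial bifunction that is $\tau$-convex in $y$ and $\mu$-monotone on $\{x\in\mathbb R^n:|x_1|<1/2\}$, and whose operator is not represented near the origin by any twice differentiable $(\tau',\gamma')$-saddle bifunction satisfying (2).*

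*Proof.* Extend $F$ to $\mathbb R^n$ by zero components, and define $f$ through $\tilde f(x,y)=\langle F(x),y-x\rangle$ as in Proposition 2.1 c). If such a representation $g$ existed, the restriction of $\hat g$ to the first coordinate plane would contradict Theorem 5.1. □

Notice that additional variables do not remove the obstruction. Suppose that, near the origin,

$$F(x)=(Du)^T\nabla_uL(u(x),v(x))-(Dv)^T\nabla_vL(u(x),v(x)),$$

where $u,v$ are affine maps into Euclidean spaces of any dimension and $L$ is convex-concave near $(u(0),v(0))$. Then

$$L(u(y),v(x))-L(u(x),v(y))$$

is a saddle bifunction that represents $F$, so $L$ cannot be twice differentiable. By Theorem 4.1, however, $L$ can be of class $C^{1,1}$: take $L(u,v)=g(v,u)/2$ and $u(x)=v(x)=x$.

The obstruction occurs only when the moduli are preserved exactly.

**THEOREM 5.3** *(Polynomial representations). Suppose that $C\subset\Omega$ is nonempty, compact and convex and $F$ is polynomial and $\sigma$-monotone on $\Omega$. If $\tau+\gamma<2\sigma$, then $F$ is represented by a polynomial that is a $(\tau,\gamma)$-saddle bifunction on $C$.*

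*Proof.* By Proposition 2.1 b), we may suppose that $\tau=\gamma=0<\sigma$. Let $W\supset C$ be a bounded open convex set with closure in $\Omega$. Apply Theorem 4.1 to $\langle F(x)-\sigma x,y-x\rangle$ on $\overline W$ and add $\sigma(\|y\|^2-\|x\|^2)/2$. This gives a skew $(\sigma,\sigma)$-saddle bifunction $g$ of class $C^{1,1}$ that represents $F$ on $W$.

The skew polynomial

$$g_0(x,y)=\langle F((x+y)/2),y-x\rangle$$

also represents $F$, and

$$\nabla^2_{yy}g_0(x,x)=\tfrac12[DF(x)+DF(x)^T]\succeq\sigma I,\qquad\forall\,x\in W.$$

On $W\times W$, the difference $k=g-g_0$ satisfies $k=O(\|y-x\|^2)$ and $\nabla_yk=O(\|y-x\|)$.

Take a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,+\infty)$. Set $\chi(x,y)=\vartheta(\varepsilon\log\|y-x\|)$, with $\chi=0$ on the diagonal. Then $\chi$ vanishes near the diagonal and equals $1$ if $\|y-x\|\ge e^{-1/\varepsilon}$. Moreover,

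$$\nabla\chi=O(\varepsilon/\|y-x\|),\qquad\nabla^2\chi=O(\varepsilon/\|y-x\|^2).$$

Hence, for small $\varepsilon$, the skew $C^{1,1}$ bifunction $g_1=g_0+\chi k$ satisfies

$$\nabla^2_{yy}g_1=(1-\chi)\nabla^2_{yy}g_0+\chi\nabla^2_{yy}g+O(\varepsilon)\succeq\tfrac34\sigma I$$

almost everywhere on $W\times W$. Since $g_1$ is skew, also $\nabla^2_{xx}g_1\preceq-\frac34\sigma I$ there.

Let $\rho$ be a mollifier on $\mathbb R^{2n}$ with small enough radius. Then $k_1=(\chi k)*\rho$ is smooth and vanishes near the diagonal. The function

$$g_0+k_1=g_1*\rho+(g_0-g_0*\rho)$$

satisfies the same Hessian bounds on $C\times C$, with $\sigma/2$ in place of $3\sigma/4$. Finally, approximate the smooth function $k_1/\|y-x\|^2$ by a polynomial $p$, uniformly on $C\times C$ together with the derivatives up to order two. If the approximation is close enough, then

$$g_0(x,y)+p(x,y)\|y-x\|^2$$

is a saddle bifunction on $C$, and it represents $F$. □

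## 6. Conclusions

For compact convex feasible sets, with the assumptions holding on a neighbourhood, monotone and convex-concave equilibrium problems are interchangeable without loss in the moduli in the classes $C^1$ and $C^{1,\beta}$, $0<\beta\le1$. In every dimension $n\ge2$ they are not interchangeable in the class $C^2$, even for polynomial data.

Table 1 collects the results for the borderline case $\tau+\gamma=2\sigma$. If $\tau+\gamma<2\sigma$, continuous operators always have $C^1$ representations by Theorem 3.1, and polynomial operators have polynomial ones by Theorem 5.3.

**Table 1.** Representations on $C$ of an operator $F$ that is $\sigma$-monotone on a neighbourhood of $C$, by $(\tau,\gamma)$-saddle bifunctions with $\tau+\gamma=2\sigma$.

| $F$ | available | not available in general ($n\ge2$) |
|---|---|---|
| continuous | $C^1$, exactly when $F-\sigma I$ satisfies Theorem 3.1 d) | differentiable |
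| $C^1$ | $C^1$ | twice differentiable |
| $C^{1,\beta}$, $0<\beta<1$ | $C^{1,\beta}$ | $C^{1,\beta'}$ with $\beta'>\beta$ |
| $C^{1,1}$, or even polynomial | $C^{1,1}$ | twice differentiable |

These are existence results. The cost of evaluating the auxiliary bifunctions and the case of unbounded feasible sets are not addressed.
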